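# A Short Proof of the Truncation Bound for Singular Value Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the error made when a weighted tree automaton with $n$ states is reduced to $\hat n<n$ states by truncating its *singular value tree automaton*. Balle and Rabusseau [3] proved that the error on a tree $t$ is at most $n^{P|t|}\mathfrak{s}_{\hat n+1}$, where $P$ is the largest arity and $\mathfrak{s}_1\ge\dots\ge\mathfrak{s}_n$ are the Hankel singular values. We give a short, elementary proof of their theorem. Borrowing an idea from the hierarchical singular value decomposition of tensors, we truncate at one position at a time, starting from the root, and compare two sums of squares at each step. The argument shows that the squared errors, summed over *all* trees, are at most $\mathfrak{s}_{\hat n+1}^2+\dots+\mathfrak{s}_n^2$. This stronger inequality was conjectured in [3], and it can hold with equality.

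## 1 Introduction

Weighted tree automata (WTA), which go back to Berstel and Reutenauer [5], assign a number to a tree by combining vectors from the leaves up to the root. The number of states needed to compute a function $f$ exactly is the rank of its Hankel matrix [6]. When fewer states are available, one would like the singular values of the same matrix to control the loss in accuracy.

For strings, Balle, Panangaden and Precup [1, 2] achieved this with a canonical form that has one state for each Hankel singular value $\mathfrak{s}_1\ge\dots\ge\mathfrak{s}_n$. Keeping the first $\hat n$ states gives a function $\hat f$ with

$$\|f-\hat f\|_2^2\le \mathfrak{s}_{\hat n+1}^2+\dots+\mathfrak{s}_n^2 . \tag{1}$$

Their proof [2, Section 7.4] builds an automaton with $2n$ states for $f-\hat f$ and derives an exact formula for the error from its Gramian matrices. Kulesza, Jiang and Singh [8] obtained a related bound for spectral learning.

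The canonical form was extended to binary trees by Rabusseau, Balle and Cohen [10], under the name *singular value tree automaton* (SVTA), and to ranked alphabets by Balle and Rabusseau [3]. The main approximation theorem of the latter work [3, Theorem 22] states that, if $P$ is the largest arity, every tree $t$ satisfies

$$|f(t)-\hat f(t)|\le n^{P|t|}\,\mathfrak{s}_{\hat n+1}. \tag{2}$$

Its proof has four stages. Fixed point equations for the Gramians (Theorem 4 there) give bounds on the individual weights (Proposition 21). One induction then controls the growth of the truncated computation (Lemma 23), and a second follows the error up the tree (Lemma 24). The validity of (1) for trees is left as a conjecture in [3, Section 7], and we know of no earlier proof of it.

Our argument needs none of these four stages. It adapts the error analysis of the hierarchical SVD of a tensor, due to Grasedyck [7]. There the truncation is written as a product of orthogonal projections, applied from the root to the leaves, and their squared errors are added. Barthel [4] gives the same analysis for tree tensor network states, and related bounds for chains appear in [9, 11]. These works treat a tensor on one fixed finite tree, whereas a WTA acts on infinitely many trees of different shapes. Our contribution is to truncate at a given *position* in all trees at once. Each context has its hole at exactly one position, so the costs of all the steps add up to a single copy of the right-hand side of (1).

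Section 2 fixes notation. The rest of the paper proceeds as follows.

- *We isolate the two identities on which the proof rests* in Section 3. Both are read off from the definition of an SVTA.
- *We prove (1) for trees and deduce (2)* in Section 4, under exactly the hypotheses of [3, Theorem 22]. The proof invokes no result from the literature.
- *We show that (1) is tight* for all $1\le\hat n<n$ in Section 4.3.

The existence and computation of the SVTA are separate questions, treated in [3]. They play no role here, since (2) is a statement about a given SVTA.

## 2 Background and Preliminaries

### 2.1 Trees, Contexts and Positions

Let $\mathcal{F}$ be a finite ranked alphabet with largest arity $P$. A *tree* is an expression $g(t_1,\dots,t_p)$, where $g\in\mathcal{F}$ has arity $p\ge0$ and $t_1,\dots,t_p$ are trees. We write $\mathfrak{T}$ for the set of finite trees and $|t|$ for the number of nodes of $t$. For $h:\mathfrak{T}\to\mathbb{R}$ we set $\|h\|_2^2=\sum_{t\in\mathfrak{T}}h(t)^2$.

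A *context* is a tree in which exactly one leaf is a special symbol $*$, the *hole*. The set of contexts is $\mathfrak{C}$, and $c[t]$ is the result of filling the hole of $c$ with $t$.

A *position* is a finite word over $\{1,\dots,P\}$. The root of a tree or context has the empty word as its position, and the $j$th child of the node at position $u$ has position $uj$.

### 2.2 Weighted Tree Automata

A WTA $A$ with $n$ states consists of a vector $\boldsymbol{\alpha}\in\mathbb{R}^n$ and, for each symbol $g$ of arity $p$, a multilinear map $\mathcal{A}^g:(\mathbb{R}^n)^p\to\mathbb{R}^n$. In coordinates $\mathcal{A}^g$ is a tensor of order $p+1$, and for $p=0$ it is a vector. The automaton computes a vector at each node, and then an output, by

$$\boldsymbol{\omega}(g(t_1,\dots,t_p))=\mathcal{A}^g(\boldsymbol{\omega}(t_1),\dots,\boldsymbol{\omega}(t_p)),\qquad f(t)=\boldsymbol{\alpha}^\top\boldsymbol{\omega}(t).$$

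Suppose we run $A$ on a context $c$ with a vector $\mathbf{x}$ placed in the hole. At each node between the hole and the root, only one argument of a multilinear map depends on $\mathbf{x}$. The output is therefore linear in $\mathbf{x}$, and we write it as $\boldsymbol{\alpha}(c)^\top\mathbf{x}$. In particular,

$$f(c[t])=\boldsymbol{\alpha}(c)^\top\boldsymbol{\omega}(t).$$

## 3 Singular Value Tree Automata

The *Hankel matrix* of $f$ is the $\mathfrak{C}\times\mathfrak{T}$ matrix $\mathbf{H}_f$ with entries $f(c[t])$. A singular value decomposition of it is a factorization $\mathbf{H}_f=\mathbf{U}\mathbf{D}\mathbf{V}^\top$ with $\mathbf{U}^\top\mathbf{U}=\mathbf{V}^\top\mathbf{V}=\mathbf{I}$ and $\mathbf{D}=\mathrm{diag}(\mathfrak{s}_1,\dots,\mathfrak{s}_n)$, where $\mathfrak{s}_1\ge\dots\ge\mathfrak{s}_n>0$.

As in [3, Section 3.2], the automaton $A$ is an *SVTA* if, for such a decomposition,

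$$\boldsymbol{\alpha}(c)_i=\sqrt{\mathfrak{s}_i}\,\mathbf{U}_{c,i}\qquad\text{and}\qquad\boldsymbol{\omega}(t)_i=\sqrt{\mathfrak{s}_i}\,\mathbf{V}_{t,i}$$

for all $c$, $t$ and $i$. Since the columns of $\mathbf{V}$ are orthonormal,

$$\sum_{t\in\mathfrak{T}}\big(\mathbf{x}^\top\boldsymbol{\omega}(t)\big)^2=\sum_{i=1}^n\mathfrak{s}_i\,\mathbf{x}_i^2\qquad\text{for all }\mathbf{x}\in\mathbb{R}^n. \tag{3}$$

Since the columns of $\mathbf{U}$ have unit length,

$$\sum_{c\in\mathfrak{C}}\boldsymbol{\alpha}(c)_i^2=\mathfrak{s}_i\qquad\text{for }i=1,\dots,n. \tag{4}$$

## 4 Approximate Minimization by Truncation

### 4.1 The Truncated Automaton

Let $0\le\hat n<n$. The *truncation* of $A$ to $\hat n$ states is obtained by deleting, from $\boldsymbol{\alpha}$ and from each tensor $\mathcal{A}^g$, all entries with an index larger than $\hat n$. Let $\hat f$ be the function it computes.

Let $\boldsymbol{\Pi}$ be the $n\times n$ diagonal matrix that keeps the first $\hat n$ coordinates of a vector and sets the others to zero. After padding with zeros, the vectors computed by the truncation satisfy

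$$\hat{\boldsymbol{\omega}}(g(t_1,\dots,t_p))=\boldsymbol{\Pi}\,\mathcal{A}^g(\hat{\boldsymbol{\omega}}(t_1),\dots,\hat{\boldsymbol{\omega}}(t_p)),\qquad \hat f(t)=\boldsymbol{\alpha}^\top\hat{\boldsymbol{\omega}}(t).$$

Thus $\hat f(t)$ is the output of $A$ on $t$ when $\boldsymbol{\Pi}$ is applied to the vector computed at every node.

### 4.2 Bounding the Approximation Error

**Theorem 1.** *Let $f$ be computed by an SVTA with $n$ states and singular values $\mathfrak{s}_1\ge\dots\ge\mathfrak{s}_n$, and let $\hat f$ be computed by its truncation to $\hat n<n$ states. Then*

$$\|f-\hat f\|_2^2\le\mathfrak{s}_{\hat n+1}^2+\dots+\mathfrak{s}_n^2 .$$

Before giving the proof, we note that this contains the theorem of Balle and Rabusseau.

**Corollary 2** (Theorem 22 of [3])**.** *Under the same hypotheses, every tree $t$ satisfies*

$$|f(t)-\hat f(t)|\le\sqrt{n-\hat n}\;\mathfrak{s}_{\hat n+1}\le n^{P|t|}\,\mathfrak{s}_{\hat n+1}.$$

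*Proof.* By Theorem 1, $|f(t)-\hat f(t)|^2\le\|f-\hat f\|_2^2\le(n-\hat n)\,\mathfrak{s}_{\hat n+1}^2$. If $P\ge1$, then $\sqrt{n-\hat n}\le n\le n^{P|t|}$. If $P=0$, then $\mathbf{H}_f$ has a single row, so $n=1$ and both factors equal $1$. ∎

**Proof of Theorem 1.** List all positions as $u_1,u_2,\dots$ in order of nondecreasing length. Let $\mathfrak{C}_k$ be the set of contexts whose hole is at $u_k$. Let $f_k(t)$ be the output of $A$ on $t$ when $\boldsymbol{\Pi}$ is applied only at the nodes whose positions are among $u_1,\dots,u_k$, so that $f_0=f$. We claim that

$$\|f-f_k\|_2^2\le\|f-f_{k-1}\|_2^2+\sum_{c\in\mathfrak{C}_k}\sum_{i>\hat n}\mathfrak{s}_i\,\boldsymbol{\alpha}(c)_i^2. \tag{5}$$

The functions $f_k$ and $f_{k-1}$ agree on trees with no node at $u_k$. The remaining trees are in bijection with $\mathfrak{C}_k\times\mathfrak{T}$ through $(c,t)\mapsto c[t]$.

Fix $c\in\mathfrak{C}_k$. None of $u_1,\dots,u_{k-1}$ lies at or below $u_k$. Hence, in the computation of $f_{k-1}(c[t])$, the subtree $t$ is evaluated without projections and yields $\boldsymbol{\omega}(t)$. The rest of the computation takes place in $c$. As in Section 2.2 it is linear in this vector, because the maps $\boldsymbol{\Pi}\mathcal{A}^g$ are also multilinear. So there is a vector $\boldsymbol{\beta}$, independent of $t$, such that

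$$f_{k-1}(c[t])=\boldsymbol{\beta}^\top\boldsymbol{\omega}(t)\qquad\text{and}\qquad f_k(c[t])=\boldsymbol{\beta}^\top\boldsymbol{\Pi}\,\boldsymbol{\omega}(t).$$

Applying (3) with $\mathbf{x}=\boldsymbol{\alpha}(c)-\boldsymbol{\beta}$ and with $\mathbf{x}=\boldsymbol{\alpha}(c)-\boldsymbol{\Pi}\boldsymbol{\beta}$ gives

$$\begin{aligned}
\sum_{t\in\mathfrak{T}}\big(f(c[t])-f_{k-1}(c[t])\big)^2&=\sum_{i\le n}\mathfrak{s}_i\big(\boldsymbol{\alpha}(c)_i-\boldsymbol{\beta}_i\big)^2,\\
\sum_{t\in\mathfrak{T}}\big(f(c[t])-f_{k}(c[t])\big)^2&=\sum_{i\le\hat n}\mathfrak{s}_i\big(\boldsymbol{\alpha}(c)_i-\boldsymbol{\beta}_i\big)^2+\sum_{i>\hat n}\mathfrak{s}_i\,\boldsymbol{\alpha}(c)_i^2 .
\end{aligned}$$

The second line exceeds the first by at most $\sum_{i>\hat n}\mathfrak{s}_i\,\boldsymbol{\alpha}(c)_i^2$. Summing over $c\in\mathfrak{C}_k$ proves (5); the regrouping is valid because all terms are nonnegative.

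The sets $\mathfrak{C}_1,\mathfrak{C}_2,\dots$ are disjoint. Iterating (5) and using (4), we therefore get, for every $k$,

$$\|f-f_k\|_2^2\le\sum_{i>\hat n}\mathfrak{s}_i\sum_{c\in\mathfrak{C}}\boldsymbol{\alpha}(c)_i^2=\sum_{i>\hat n}\mathfrak{s}_i^2 .$$

On any finite set of trees, $f_k$ equals $\hat f$ once $u_1,\dots,u_k$ include the positions of all their nodes. Every finite partial sum of $\|f-\hat f\|_2^2$ thus obeys the same bound, and the theorem follows. ∎

The proof never estimates $\boldsymbol{\beta}$, which carries the accumulated effect of all earlier projections. This is why no bounds on the weights or on the growth of the truncated computation are needed.

### 4.3 Tightness of the Bound

**Proposition 3.** *For every $n\ge2$ there is an SVTA with $n$ states for which Theorem 1 is an equality for all $1\le\hat n<n$.*

*Proof.* Choose any $\mathfrak{s}_2\ge\dots\ge\mathfrak{s}_n>0$ and put $\mathfrak{s}_1=(1+\mathfrak{s}_2^2+\dots+\mathfrak{s}_n^2)^{1/2}$. Take leaf symbols $a,b_2,\dots,b_n$ and unary symbols $g_2,\dots,g_n$. With $\mathbf{e}_1,\dots,\mathbf{e}_n$ the standard basis, define

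$$\boldsymbol{\alpha}=\sqrt{\mathfrak{s}_1}\,\mathbf{e}_1,\qquad \mathcal{A}^a=\frac{\mathbf{e}_1}{\sqrt{\mathfrak{s}_1}},\qquad \mathcal{A}^{b_i}=\sqrt{\mathfrak{s}_i}\,\mathbf{e}_i,\qquad \mathcal{A}^{g_i}(\mathbf{x})=\sqrt{\mathfrak{s}_i/\mathfrak{s}_1}\;\mathbf{x}_i\,\mathbf{e}_1 .$$

Apart from those of the leaves, the only nonzero tree vectors are $\boldsymbol{\omega}(g_i(b_i))=\mathfrak{s}_i\mathbf{e}_1/\sqrt{\mathfrak{s}_1}$. The only nonzero context vectors are $\boldsymbol{\alpha}(*)=\sqrt{\mathfrak{s}_1}\,\mathbf{e}_1$ and $\boldsymbol{\alpha}(g_i(*))=\sqrt{\mathfrak{s}_i}\,\mathbf{e}_i$. Hence

$$\sum_{t}\boldsymbol{\omega}(t)\boldsymbol{\omega}(t)^\top=\sum_c\boldsymbol{\alpha}(c)\boldsymbol{\alpha}(c)^\top=\mathrm{diag}(\mathfrak{s}_1,\dots,\mathfrak{s}_n).$$

The matrices with entries $\mathbf{U}_{c,i}=\boldsymbol{\alpha}(c)_i/\sqrt{\mathfrak{s}_i}$ and $\mathbf{V}_{t,i}=\boldsymbol{\omega}(t)_i/\sqrt{\mathfrak{s}_i}$ therefore have orthonormal columns, so the automaton is an SVTA.

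Its nonzero values are $f(a)=1$ and $f(g_i(b_i))=\mathfrak{s}_i$. Truncation replaces the values with $i>\hat n$ by zero and changes nothing else. Thus $\|f-\hat f\|_2^2=\sum_{i>\hat n}\mathfrak{s}_i^2$. ∎

## 5 Conclusion

We obtained the truncation bound of [3] directly from the orthonormality of the singular vectors. The same proof removes the dependence on the size of the tree and on the arities, and shows that trees enjoy the guarantee already known for strings.

Inequality (5) is the counterpart of the estimate $\|x-\pi y\|^2\le\|x-y\|^2+\|x-\pi x\|^2$ for an orthogonal projection $\pi$, which underlies [7] and [4]. For a tensor, each edge of the tree has its own SVD and contributes its own tail of singular values. For an SVTA, all positions share one SVD and each is charged only for its own rows of the Hankel matrix, so infinitely many projections together cost at most one tail.

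Our analysis assumes an exact SVTA, while the iterative algorithms of [3] compute one only to a prescribed precision. A natural next step is to determine how Theorem 1 degrades when (3) and (4) hold only approximately.
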